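# Short Proofs and a Corrected Step Size for Accelerated Stochastic Greedy Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we revisit the two theorems of Song, Cui, Xia and Jiang on greedy coordinate descent for $\ell_1$-regularized problems. First, we prove that their SOTOPO algorithm is exact by exhibiting a single subgradient. Then we prove the $O(1/\sqrt{\epsilon})$ rate of their ASGCD algorithm without estimating the variance of the stochastic gradient. For full batches we recover their step size and bound exactly. For smaller batches their theorem is false as stated: the method can diverge on a least squares problem, and the explicit bound also fails for batch size one. Our proof covers every batch size once the step size and the bound are changed by bounded factors.

## I. INTRODUCTION

Greedy coordinate descent is a natural first-order method for problems with sparse solutions. On a smooth objective it is steepest descent in the $\ell_1$-norm [9], so it can be accelerated by coupling it with mirror descent [2]. Song, Cui, Xia and Jiang [11] extended this approach to the regularized finite sum

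$$\min_{x\in\mathbb R^d}\Big\{F(x)\stackrel{\rm def}{=}f(x)+\lambda\|x\|_1\Big\},\qquad f\stackrel{\rm def}{=}\frac1n\sum_{j=1}^n f_j, \tag{1}$$

where $\lambda\ge0$ and each $f_j$ is convex and satisfies

$$\|\nabla f_j(x)-\nabla f_j(y)\|_\infty\le L_1\|x-y\|_1. \tag{2}$$

Their Theorem 1 says that a sorting procedure, SOTOPO, computes the regularized steepest descent step exactly. Their Theorem 2 concerns ASGCD, which places this step inside Katyusha [1]. With batch size $b$, epoch length $m=\lceil n/b\rceil$ and step size

$$\eta=\frac1{(1+2\beta)L_1},\qquad \beta=\frac{n-b}{b(n-1)}, \tag{3}$$

it asserts that after $S$ epochs

$$\mathbb E F(\tilde x_S)-F(x^*)\le\frac4{(S+3)^2}\Big(1+\frac{1+2\beta}{2m}C\Big)L_1\|x^*\|_1^2, \tag{4}$$

where $x^*$ is a minimizer and $C=\Theta(\log d)$. Each of the two proofs uses nine lemmas.

In this paper, each theorem is proved from one elementary lemma. Theorem 1 is obtained in full, and so is (4) for $b=n$. The general statement (3)–(4) cannot be proved, as Section IV shows. We prove it with $\beta$ replaced by $4(1-b/n)^2$ and, for $b<n$, with the prefactor $8/(S+4)^2$. The resulting bound is at most 18 times the right side of (4), so the complexity announced in [11] is preserved.

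The closest earlier convergence proof, and the simplest we know, is that of Hien, Nguyen, Xu, Lu and Feng [5], which builds on Tseng [12]. It treats single samples in a general norm, and already gives the rate for $b=1$ with step size $1/(9L_1)$. Other non-Euclidean analyses appear in [1, Sec. 6] and [7]. We keep the interpolated comparison point and the summation over epochs from [1, 5, 12]. The simplification is in the sampling error. In [5] it is controlled by co-coercivity, a second-moment bound in the dual norm, and Young's inequality. We replace these three steps by one comparison of a lower and an upper bound on $f_j$, which handles all batch sizes together.

Notations: Let $[d]=\{1,\dots,d\}$, and let $\triangle_d$ be the probability simplex. We write $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $(\cdot)_+$ for the positive part.

## II. THE SOTOPO ALGORITHM

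Given $g,x\in\mathbb R^d$ and $\eta>0$, the greedy step moves from $x$ to $x+h$, where $h$ solves

$$\min_{h\in\mathbb R^d}\ \langle g,h\rangle+\lambda\|x+h\|_1+\frac1{2\eta}\|h\|_1^2. \tag{5}$$

### A. A scalar projection and its properties

For $0<\theta\le1$, let $\pi_i(\theta)$ be the projection of $x_i/\theta$ onto the interval

$$I_i\stackrel{\rm def}{=}[\eta(g_i-\lambda),\ \eta(g_i+\lambda)].$$

Let $\pi_i(0)$ be its limit as $\theta\downarrow0$, and put $w_i=|\pi_i|$.

**Lemma 1.** *For every $i\in[d]$:*

*(a) If $0\le\theta\le1$, then $\pi_i(\theta)/\eta$ is a subgradient of $h\mapsto g_ih+\lambda|x_i+h|$ at $h=-\theta\pi_i(\theta)$.*

*(b) The function $w_i$ is nonincreasing, and for $0<\theta\le1$ its value is the projection of $|x_i|/\theta$ onto $[w_i(1),w_i(0)]$. If $w_i$ is not constant, then $x_i\ne0$ and $\pi_i$ has the sign of $x_i$.*

### B. The soft thresholding projection algorithm

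---

**Algorithm 1** SOTOPO$(g,x,\lambda,\eta)$, from [11]

1) Choose $i_*\in\arg\max_i w_i(1)$ and let $Q=\{i: w_i(0)>w_{i_*}(1)\}$.
2) List $Q$ as $i_1,\dots,i_{|Q|}$ so that $v_j=w_{i_j}(0)$ is nonincreasing. Append $i_{|Q|+1}=i_*$ and $v_{|Q|+1}=w_{i_*}(1)$.
3) Let $\rho$ be the first $j\le|Q|$ with $\sum_{k\le j}|x_{i_k}|\ge v_j$, or $|Q|+1$ if there is none. Put $R=\{i_1,\dots,i_{\rho-1}\}$ and $r=i_\rho$.
4) Put $\sigma=\sum_{i\in R}|x_i|$ and $t=\max\{\sigma,v_\rho\}$.
5) For $i\in R\setminus\{r\}$, set $\theta_i=|x_i|/t$ and $h_i=-x_i$. Set $\theta_r=1-\sum_{i\in R\setminus\{r\}}\theta_i$ and $h_r=-\theta_r\pi_r(\theta_r)$. Set all other entries to zero.

**Output:** $x+h$.

---

**Theorem 1.** *However ties are resolved, the vector $h$ in Alg. 1 minimizes (5).*

The proof shows that $(\pi_i(\theta_i)/\eta)_i$ is a subgradient of the first two terms of (5), while its negative is a subgradient of the third. It needs neither a minimization problem over the simplex nor the four-case classification of derivatives in [11]. A related sorting method for box and sum constraints is given in [10].

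**Remark 1.** The listing in [11] uses $J_i(\theta)=\min_h\{g_ih+\lambda|x_i+h|+h^2/(2\eta\theta)\}$. By Lemma 1(a), the minimizer is $-\theta\pi_i(\theta)$, so differentiating the minimum gives $w_i=\sqrt{-2\eta J_i'}$. Thus Alg. 1 is that listing after the rescaling $v\mapsto\sqrt{2\eta v}$. We omit its test $J_i'(0)=J_i'(1)$, which never holds on $Q$, and correct the misprint $h_i=x_i$ in step 5.

## III. THE ASGCD ALGORITHM

Fix $\delta\in(0,1]$ and put

$$p=1+\delta,\qquad q=\frac p{p-1},\qquad C=\frac{d^{2\delta/(1+\delta)}}{\delta}.$$

The choice in [11] is $\delta=\log d-1-\sqrt{(\log d-1)^2-1}$. It is defined for $d\ge8$ and gives $C\sim2e\log d$.

---

**Algorithm 2** ASGCD, from [11], with step size $\eta$

Set $y_0=z_0=\vartheta_0=\tilde x_0=0$ and $m=\lceil n/b\rceil$. For $s=0,\dots,S-1$:

1) Set $\tau_s=2/(s+4)$ and $\alpha_s=\eta/(\tau_sC)$.
2) For $k=sm,\dots,sm+m-1$:
   - draw a fresh uniform $b$-element subset $\mathcal B\subseteq[n]$;
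   - $x_{k+1}=\tau_sz_k+\frac12\tilde x_s+(\frac12-\tau_s)y_k$;
   - $g=\nabla f(\tilde x_s)+\frac1b\sum_{j\in\mathcal B}(\nabla f_j(x_{k+1})-\nabla f_j(\tilde x_s))$;
   - $y_{k+1}=\mathrm{SOTOPO}(g,x_{k+1},\lambda,\eta)$;
   - $\vartheta_{k+1}=\operatorname{sign}(\vartheta_k-\alpha_sg)\,(|\vartheta_k-\alpha_sg|-\alpha_s\lambda)_+$, entrywise;
   - $z_{k+1}=\operatorname{sign}(\vartheta_{k+1})\,|\vartheta_{k+1}|^{q-1}/\|\vartheta_{k+1}\|_q^{q-2}$, entrywise, with $0\mapsto0$.
3) Set $\tilde x_{s+1}=\frac1m\sum_{l=1}^m y_{sm+l}$.

**Output:** $\tilde x_S$.

---

Here $g$ is the SVRG estimator [6], and the last two updates form the $p$-norm composite mirror step [4]. In place of (3), we use

$$\eta=\frac1{(1+2\kappa^2)L_1},\qquad\kappa\stackrel{\rm def}{=}2\Big(1-\frac bn\Big). \tag{6}$$

The number $\kappa$ is the $\ell_1$-distance between the uniform distributions on $\mathcal B$ and on $[n]$. For $b=n$, both (3) and (6) give $\eta=1/L_1$.

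Within one iteration, write $x=x_{k+1}$ and $\tilde x=\tilde x_s$, and define

$$M(u)=f(x)+\langle g,u-x\rangle+\lambda\|u\|_1,\qquad \Delta=f(\tilde x)-f(x)-\langle\nabla f(x),\tilde x-x\rangle\ge0.$$

**Lemma 2** (Descent under sampling). *Let $\eta$ be given by (6), and take expectations over the current batch. Every point $y$, even one depending on that batch, satisfies*

$$\mathbb EF(y)\le\mathbb E\Big[M(y)+\frac1{2\eta}\|y-x\|_1^2\Big]+\frac\Delta2.$$

SOTOPO minimizes the bracket, and the weight $\frac12$ on $\tilde x$ cancels the term $\Delta/2$. This leads to the convergence rate.

**Theorem 2.** *Let each $f_j$ be convex and satisfy (2), and let $x^*$ minimize (1). For every $b\in[n]$ and $S\ge1$, Alg. 2 with step size (6) satisfies*

$$\mathbb EF(\tilde x_S)-F(x^*)\le\frac8{(S+4)^2}\Big(1+\frac{1+2\kappa^2}{2m}C\Big)L_1\|x^*\|_1^2. \tag{7}$$

*If $b=n$, it satisfies (4). In all cases, $O(\sqrt{CL_1}\,\|x^*\|_1/\sqrt\epsilon)$ epochs suffice for expected error $\epsilon$.*

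## IV. COUNTEREXAMPLES

In this section we show why the statement for $b<n$ has to change. Both examples use all the original parameters, including (3). Neither is needed for Theorems 1 and 2.

**Proposition 1** (Divergence). *There is a least squares problem with $\lambda=0$ on which ASGCD, with $b=\sqrt n$ and a suitable rule for ties, satisfies $\mathbb EF(\tilde x_S)\to\infty$.*

Arbitrary resolution of ties is allowed by [11, Remark 1]. Hence enlarging the constant in (4) cannot make (3) valid for all batch sizes.

**Proposition 2** (Single samples). *There are problems with $d=n+1$ and $L_1=\|x^*\|_1=1$ on which ASGCD with $b=1$ satisfies*

$$\liminf_{n\to\infty}\big(\mathbb EF(\tilde x_1)-F(x^*)\big)\ge\tfrac13,$$

*whereas the right side of (4) tends to $\frac14$.*

**Remark 2.** The argument in [11] has two gaps when $b<n$. Its Lemma 17 applies scalar variance identities to the coordinate attaining an $\ell_\infty$-norm, although that coordinate depends on the sample. Its final summation also uses more weight on the iterates of the last epoch than the recursion supplies. The second gap accounts for the different prefactor in (7).

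**Remark 3.** We do not determine whether the particular choice $b=1$, $\eta=1/(3L_1)$ has an $O(1/S^2)$ guarantee with a larger constant.

## APPENDIX

### A. Proof of Theorem 1

*Proof of Lemma 1.* The point $\pi_i(\theta)$ lies in $I_i$. It is the right endpoint if $x_i>\theta\pi_i(\theta)$, and the left endpoint if $x_i<\theta\pi_i(\theta)$. This is (a).

For (b), assume by symmetry that $x_i\ge0$. If $x_i=0$ or $I_i\subset(-\infty,0]$, then $\pi_i$ is constant. Otherwise $\pi_i$ is positive, and it equals the decreasing function $x_i/\theta$ truncated at the extreme values $\pi_i(1)$ and $\pi_i(0)$. □

*Proof of Theorem 1.* It suffices to show that $\theta\in\triangle_d$ and that, for all $i$,

$$h_i=-\theta_i\pi_i(\theta_i),\qquad w_i(\theta_i)\le t,\quad\text{with equality if }\theta_i>0. \tag{A.1}$$

Indeed, the vector $\pi=(\pi_i(\theta_i))_i$ then satisfies $\|\pi\|_\infty=\|h\|_1=t$ and $\langle\pi,h\rangle=-t^2$. Thus $-\pi$ is a subgradient of $\frac12\|\cdot\|_1^2$ at $h$. By Lemma 1(a), zero is a subgradient of the objective in (5).

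If $\rho>1$, its minimality gives $\sigma<v_{\rho-1}$, so $t\le v_{\rho-1}$. The ordering therefore yields

$$w_i(1)\le t\le w_i(0)\quad(i\in R),\qquad w_i(0)\le t\quad(i\notin R).$$

Put $\theta_i^0=|x_i|/t$ on $R$ and $\theta_i^0=0$ elsewhere. For $i\in R\subseteq Q$, Lemma 1(b) gives $0<|x_i|\le t$, $w_i(\theta_i^0)=t$ and $\theta^0_i\pi_i(\theta_i^0)=x_i$.

The entries of $\theta^0$ sum to at most one, and step 5 adds the missing mass to coordinate $r$. It remains only to check that $w_r(\theta_r)=t$ when this mass is positive. In that case $t=v_\rho$.

- If $\rho\le|Q|$, then $t=w_r(0)$ and $t\theta_r=t-\sigma\le|x_r|$. Lemma 1(b) gives $w_r(\theta_r)=t$.
- If $\rho=|Q|+1$, then $t=w_r(1)\le w_r(\theta_r)\le w_r(\theta_r^0)\le t$. □

### B. Proof of Theorem 2

We use two standard facts. Integrating (2) along a segment gives

$$f_j(u+w)\le f_j(u)+\langle\nabla f_j(u),w\rangle+\tfrac{L_1}2\|w\|_1^2, \tag{A.2}$$

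and likewise for $f$. Also, $\psi=\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in the $\ell_p$-norm for $1<p\le2$ [3]. With Hölder's inequality, this gives

$$B(u,z)\stackrel{\rm def}{=}\psi(u)-\psi(z)-\langle\nabla\psi(z),u-z\rangle\ge\frac1{2C}\|u-z\|_1^2. \tag{A.3}$$

*Proof of Lemma 2.* If $b=n$, then $g=\nabla f(x)$ and (A.2) suffices. Let $b<n$. Put $\xi_j=\nabla f_j(x)-\nabla f_j(\tilde x)$, and define $\Delta_j$ like $\Delta$, with $f_j$ in place of $f$.

Bound $f_j(\tilde x+w)$ below by its tangent at $x$, and above by (A.2) at $\tilde x$. This comparison, which also underlies co-coercivity [8, Thm. 2.1.5], gives

$$\langle\xi_j,w\rangle\le\Delta_j+\tfrac{L_1}2\|w\|_1^2\qquad\text{for all }w. \tag{A.4}$$

Now $\nabla f(x)-g=\sum_jc_j\xi_j$, where $c_j=\frac1n-\frac1b1_{j\in\mathcal B}$. Every batch has $\sum_j|c_j|=\kappa$, so $\mathbb E|c_j|=\kappa/n$ by symmetry. Take $w=2\kappa\operatorname{sign}(c_j)(y-x)$ in (A.4), multiply by $|c_j|/(2\kappa)$, and sum:

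$$\langle\nabla f(x)-g,y-x\rangle\le\frac1{2\kappa}\sum_j|c_j|\Delta_j+\kappa^2L_1\|y-x\|_1^2.$$

The first term on the right has mean $\Delta/2$. Combining this with (A.2) for $f$ at $x$ proves the lemma. □

*1) One-iteration analysis:* Write $\tau=\tau_s$, $\alpha=\alpha_s$ and $B_k=B(x^*,z_k)$. The formula for $z_k$ says that $\vartheta_k=\nabla\psi(z_k)$. Since $\vartheta_{k+1}$ and $z_{k+1}$ have the same signs, soft thresholding gives $\vartheta_k-\vartheta_{k+1}\in\alpha\,\partial M(z_{k+1})$. Hence

$$\alpha\big(M(z_{k+1})-M(x^*)\big)\le\langle\vartheta_k-\vartheta_{k+1},z_{k+1}-x^*\rangle=B_k-B_{k+1}-B(z_{k+1},z_k). \tag{A.5}$$

Let $v=\tau z_{k+1}+\frac12\tilde x+(\frac12-\tau)y_k$, so that $v-x=\tau(z_{k+1}-z_k)$. Then

$$\begin{aligned}
M(y_{k+1})+\tfrac1{2\eta}\|y_{k+1}-x\|_1^2
&\overset{①}{\le}M(v)+\tfrac{\tau^2}{2\eta}\|z_{k+1}-z_k\|_1^2\\
&\overset{②}{\le}\tau M(x^*)+\tfrac12M(\tilde x)+(\tfrac12-\tau)M(y_k)+\tfrac{C\tau^2}\eta(B_k-B_{k+1}),
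\end{aligned}$$

where ① is Theorem 1, and ② uses the convexity of $M$, (A.3), (A.5) and $\tau/\alpha=C\tau^2/\eta$.

Over the current batch, $\mathbb Eg=\nabla f(x)$. So $\mathbb EM(\tilde x)=F(\tilde x)-\Delta$, and $\mathbb EM(u)\le F(u)$ for $u=x^*,y_k$. When Lemma 2 is applied, $\Delta$ cancels. Taking full expectations, with $D_k=\mathbb EF(y_k)-F(x^*)$ and $\tilde D_s=\mathbb EF(\tilde x_s)-F(x^*)$, we obtain

$$D_{k+1}\le(\tfrac12-\tau)D_k+\tfrac12\tilde D_s+\tfrac{C\tau^2}\eta\,\mathbb E[B_k-B_{k+1}]. \tag{A.6}$$

*2) Summing the iterations:* Define

$$\Phi_s=m(s+4)^2\tilde D_s+s(s+4)D_{sm}+\tfrac{8C}\eta\,\mathbb EB_{sm}.$$

Multiplying (A.6) by $2(s+4)^2$ gives

$$\big[(s+5)^2+2+(s+1)(s+5)\big]D_{k+1}\le s(s+4)D_k+(s+4)^2\tilde D_s+\tfrac{8C}\eta\,\mathbb E[B_k-B_{k+1}].$$

Sum over epoch $s$. We have $D_k\ge0$ and $(s+1)(s+5)\ge s(s+4)$, and convexity gives $\sum_kD_{k+1}\ge m\tilde D_{s+1}$. Thus $\Phi_{s+1}+2m\tilde D_{s+1}\le\Phi_s$.

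Optimality of $x^*$ gives $\langle\nabla f(x^*),x^*\rangle=-\lambda\|x^*\|_1$, so (A.2) at $x^*$ yields $\tilde D_0\le\frac{L_1}2\|x^*\|_1^2$. Also $B_0=\psi(x^*)\le\frac12\|x^*\|_1^2$. Therefore

$$\Phi_S+2m\tilde D_S\le\Phi_0\le8m\Big(L_1+\frac C{2m\eta}\Big)\|x^*\|_1^2.$$

The left side is at least $m(S+4)^2\tilde D_S$, which proves (7). If $b=n$, then $m=1$ and $D_S=\tilde D_S$. The left side is then at least $2(S+3)^2\tilde D_S$, which proves (4). □

### C. Proofs of the counterexamples

Both proofs use $|z_{k,i}|\le|\vartheta_{k,i}|$, which holds because $q\ge2$.

*Proof of Proposition 1.* Let $m$ be a large integer, $b=m$ and $n=m^2$. Choose $d\ge2^n$ so large that $C\ge m^22^n$. Let the columns of $A\in\mathbb R^{n\times d}$ be all vectors in $\{\pm1\}^n$, followed by zero columns. With $a_j$ the $j$th row, set

$$f_j(x)=\tfrac12\big(\langle a_j,x\rangle-1_{j=1}\big)^2.$$

Then $L_1=1$ and $\min F=0$, and (3) gives $\eta=(m+1)/(m+3)$. The estimator is $g=A^TG$, where

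$$G_j=\tfrac1n\big(\langle a_j,\tilde x_s\rangle-1_{j=1}\big)+\tfrac1m1_{j\in\mathcal B}\langle a_j,x_{k+1}-\tilde x_s\rangle.$$

Since $\lambda=0$, SOTOPO changes one coordinate maximizing $|g_i|$. We choose the one whose column is $\operatorname{sgn}G$, with $\operatorname{sgn}0=1$. Thus

$$\|y_{k+1}-x_{k+1}\|_1=\eta\|g\|_\infty=\eta\|G\|_1,\qquad A(x_{k+1}-y_{k+1})=\eta\|G\|_1\operatorname{sgn}G. \tag{A.7}$$

We show that the snapshots overshoot by a growing amount. Put $N(x)=\frac1n\sum_{j\ge2}|\langle a_j,x\rangle|\le\|x\|_1$. With $s$ the epoch containing $k$, define

$$u_s=\mathbb EN(\tilde x_s),\quad H_k=\mathbb E\|y_{k+1}-x_{k+1}\|_1,\quad Z_k=\mathbb E\|\tau_sz_k\|_1,\quad T_s=\frac1m\sum_{i<sm}(H_i+Z_i).$$

The updates give $\mathbb E\|y_{k+1}\|_1\le\max_{i\le k}\mathbb E\|y_i\|_1+H_k+Z_k$. Moreover, $\vartheta_k$ has at most $2^n$ nonzero entries, and $\alpha_s$ increases with $s$. Consequently,

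$$\mathbb E\|y_{sm}\|_1\le mT_s,\qquad Z_k\le\frac{2^n}C\sum_{i<k}H_i\le\frac{T_{s+1}}m. \tag{A.8}$$

Fix $s$, and put $\gamma=\frac12-\tau_s$ and

$$\phi(x)=\frac1n\sum_{j\ge2}\operatorname{sgn}(\langle a_j,\tilde x_s\rangle)\langle a_j,x\rangle,\qquad X_k=-\mathbb E\phi(x_{k+1}),\qquad Y_k=-\mathbb E\phi(y_k).$$

Write $\succeq$ for an inequality that holds up to nonnegative errors whose average over the epoch is $O(T_{s+1}/m)$. All implied constants are absolute. Errors of size $Z_k$ or $O(H_k/m)$ qualify. We have

$$X_k\succeq\gamma Y_k-\tfrac12u_s,\qquad Y_{k+1}\succeq X_k+H_k,\qquad H_k\succeq u_s+|u_s+X_k|. \tag{A.9}$$

The first relation follows from the definition of $x_{k+1}$. The second follows from (A.7), because $\operatorname{sgn}G_j=\operatorname{sgn}\langle a_j,\tilde x_s\rangle$ outside $\mathcal B\cup\{1\}$. For the third, use $|\phi|\le N$ and the triangle inequality in the form

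$$\mathbb E_{\mathcal B}\|G\|_1\ge(1-2/m)N(\tilde x_s)+N(x_{k+1}-\tilde x_s).$$

This last bound also shows that $u_s=O(T_{s+1})$.

By (A.9), $Y_{k+1}\succeq0$ and $Y_{k+1}\succeq u_s+2\gamma Y_k$. Hence $Y_{k+1}\succeq(1+2\gamma)u_s$ from the third iteration of the epoch onward. The average of $Y_{k+1}$ is $-\mathbb E\phi(\tilde x_{s+1})\le u_{s+1}$, so

$$u_{s+1}\ge(1+2\gamma)u_s-O(T_{s+1}/m). \tag{A.10}$$

Also, (A.9) gives $Y_{k+1}+\frac12u_s-\gamma Y_k\succeq H_k$. Average this, using $-Y_{sm}\le mT_s$ from (A.8) and $Y_k\succeq0$ at later indices:

$$T_{s+1}\le(1+\gamma)T_s+\tfrac12u_s+u_{s+1}+O(T_{s+1}/m). \tag{A.11}$$

We claim that $T_s\le20u_s$ for all $s\ge1$, provided $m$ exceeds an absolute constant. For $s=1$, use (A.11) and $T_0=u_0=0$. For $s\ge1$ we have $\gamma\ge0.1$, so the induction hypothesis, (A.10) and (A.11) give

$$\big(1-O(1/m)\big)T_{s+1}\le\Big(\frac{20.5+20\gamma}{1+2\gamma}+1\Big)u_{s+1}\le19.75\,u_{s+1}.$$

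This proves the claim. For large $m$, (A.10) now yields $u_{s+1}\ge1.1u_s$ for all $s\ge1$. Since $H_0=\eta/n>0$, we have $u_1\ge T_1/20>0$. Finally, Cauchy–Schwarz gives $\mathbb EF(\tilde x_s)\ge u_s^2/2\to\infty$. □

*Proof of Proposition 2.* Let $n\ge7$, index the coordinates by $0,\dots,n$, and take $\lambda=1$. Let $\omega(0)=0$ and $\omega'(u)=\min\{1,u_+\}$. For $j\in[n]$, set

$$a_j=\mathbf 1-2e_j,\qquad f_j(x)=\omega(\langle a_j,x\rangle)-\langle e_0+\mathbf 1,x\rangle.$$

These functions are convex and satisfy (2) with $L_1=1$. In this proof, put $N(x)=\sum_{i\ge1}|x_i|$. From $\omega(u)\ge u-\frac12$ we get

$$F(x)\ge-\tfrac12+(1-2/n)N(x),\qquad F(e_0)=-\tfrac12.$$

So $x^*=e_0$ is a minimizer, and it suffices to prove $\mathbb EN(\tilde x_1)\ge\frac13-o(1)$.

In the first epoch, $m=n$, $\eta=\frac13$, $\alpha=2/(3C)$ and $x_{k+1}=z_k/2$. If $j$ is sampled at iteration $k$, put $r_k=\omega'(\langle a_j,z_k\rangle/2)\in[0,1]$. Then

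$$g=r_ka_j-e_0-\mathbf 1\le0,\qquad\vartheta_{k+1}=(\vartheta_k+\alpha e_0-\alpha r_ka_j)_+.$$

It follows that $N(\vartheta_{k+1})\le\max\{N(\vartheta_k),\vartheta_{k,j}+\alpha\}$. Hence $K_k=\max\{\alpha,N(\vartheta_0),\dots,N(\vartheta_k)\}$ satisfies $K_{k+1}\le K_k+\vartheta_{k,j}$. Averaging over $j$ gives $\mathbb EK_{k+1}\le(1+1/n)\mathbb EK_k$, so $\mathbb EK_n\le e\alpha$.

Since $\|z_k\|_1\ge\|z_k\|_p=\|\vartheta_k\|_q\ge\vartheta_{k,0}$, we have

$$\langle a_j,z_k\rangle=\|z_k\|_1-2z_{k,j}\ge\vartheta_{k,0}-2K_n.$$

Thus $r_k=1$ once $\vartheta_{k,0}\ge2+2K_n$, and so

$$\alpha\sum_{k<n}(1-r_k)=\vartheta_{n,0}\le2+2K_n+\alpha.$$

As $C=O(\log n)$, the average of $\mathbb Er_k$ tends to one.

Now write $x=x_{k+1}$ and $y=y_{k+1}$. Since $x\ge0$ and $g\le0$, replacing a negative entry of $y$ by zero would improve (5). Hence $y\ge0$, and $y$ minimizes

$$\langle r_ka_j-e_0,y\rangle+\tfrac32\|y-x\|_1^2$$

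over the nonnegative orthant. Increasing coordinate $j$ cannot improve this, so $\|y-x\|_1\ge r_k/3$.

If $r_k>\frac12$, coordinate $0$ does not move. Indeed, a move there gains at most $1-r_k$ per unit length, while the same length spent on coordinate $j$ gains $r_k$. In this case $N(y)\ge r_k/3-N(x)$. Therefore, for every value of $r_k$,

$$N(y_{k+1})\ge\frac{2r_k-1}3-K_n.$$

The function $N$ is linear on the orthant, and $\mathbb EK_n\to0$. Averaging over the epoch gives $\mathbb EN(\tilde x_1)\ge\frac13-o(1)$. The right side of (4) is $\frac14(1+3C/(2n))$, which tends to $\frac14$. □
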